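# Low-Rank Tensor Function Factorization via One Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor functions extend the Tucker model from finite arrays to continuous domains. They rest on a theorem of Luo, Zhao, Li, Ng, and Meng: if the tensors sampled from a bounded function have uniformly bounded Tucker rank, then the function is the product of a core tensor and bounded univariate factors of the corresponding sizes, and conversely. The original proof enlarges a sampling grid twice, compares the resulting coefficients, and tracks the ranks of intermediate functions. We give a short proof of the full theorem that omits all three steps. Each value of a factor function is read from the normal vector of one hyperplane, and the classical substitution argument then gives a core consisting of values of the function. The proof uses no determinant, matrix inverse, or discrete factorization theorem.

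**Index Terms.** Tensor function, Tucker factorization, function rank, interpolation.

## 1 Introduction

Multi-dimensional data are often modeled by the Tucker factorization, which expresses an array through a small core and one factor matrix per mode [2]. When the indices range over continuous domains, the array becomes a function and the factor matrices become univariate functions. Luo et al. [1] measure the complexity of such a function by its *F-rank*, the largest rank in each mode of any tensor sampled from it. Their main theorem [1, Theorem 2] shows that finite F-rank is equivalent to a functional Tucker factorization.

The hypothesis concerns finite grids, each of which has its own factorization, whereas the conclusion requires one factorization on the whole domain. The usual approach starts from a finite sample, adjoins one point at a time, and verifies that the resulting coefficients are compatible. Can this verification be avoided?

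We show that it can. In each mode we keep finitely many rows of the unfolding but consider *all* columns at once. Once the number of rows exceeds the rank, the columns lie in a common hyperplane, and the equation of that hyperplane is the required global identity. The contributions are as follows.

**(i)** We prove both parts of [1, Theorem 2], including the exact core size and the boundedness of the factors, from first facts about $\mathbb R^n$.

**(ii)** The same argument shows that the core can be sampled from the function and that the factors are combinations of its fibers. The factors therefore inherit continuity and Lipschitz continuity.

### 1.1 Related Work

#### 1.1.1 Separation of Variables

Neuman [3] characterized finite sums $\sum_i u_i(x)v_i(y)$ on arbitrary sets through their sampled matrices. Thus the one-mode statement behind the theorem is classical. Čadek and Šimša [4] studied decomposable functions of several variables, and Falcó and Hackbusch [5] developed the related theory of minimal subspaces. The sampled-matrix characterization also appears in [6, Proposition 4], where the argument starts from a given finite expansion. The F-rank formulation is due to [1], and its grid-enlargement argument reappears for a single mode in [7, Appendix A].

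Our hyperplane step adapts a textbook device for expressing one linear functional through finitely many others; see [8, Lemma 3.2].

#### 1.1.2 Skeleton and Cross Factorizations

A matrix of rank $r$ can be recovered from $r$ rows and $r$ columns with nonsingular intersection. This is the skeleton identity; see [9]. Tensor versions were given by Caiafa and Cichocki [10] and by Cai, Hamm, Huang, and Needell [11, Theorem 3.3].

The closest argument to ours is that of Budzinskiy, Kazeev, and Olshanskii [12, Proposition 3.4]. For tensors with finite index sets, they select a row basis in each mode and substitute the resulting identities into one another. We use this same substitution, and we claim no novelty for it or for the use of a subtensor as core. Our contribution is the direct passage from finite samples to global identities with bounded coefficients. None of the cited results is assumed in the proof.

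## 2 Main Results

### 2.1 Preliminaries

Throughout, $X,Y,Z$ are nonempty subsets of $\mathbb R$, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. The mode-1 unfolding $\mathbf T^{(1)}$ of a tensor $\mathcal T\in\mathbb R^{n_1\times n_2\times n_3}$ is the matrix with entry $\mathcal T_{(i,j,k)}$ in row $i$ and column $(j,k)$. The unfoldings $\mathbf T^{(2)}$ and $\mathbf T^{(3)}$ are defined in the same way, with rows indexed by $j$ and $k$, respectively. For a tensor $\mathcal C$ and vectors $\mathbf u,\mathbf v,\mathbf w$ of matching sizes,

$$
\mathcal C\times_1\mathbf u\times_2\mathbf v\times_3\mathbf w:=\sum_{i,j,k}\mathcal C_{(i,j,k)}\,u_iv_jw_k .
$$

Empty sums are zero. We use three elementary facts: row rank equals column rank, a spanning subset of $\mathbb R^n$ contains a basis, and a proper subspace of $\mathbb R^n$ has a nonzero normal vector.

### 2.2 Low-Rank Tensor Function Factorization

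A *tensor function* is a map $f:X\times Y\times Z\to\mathbb R$. Its mode-1, mode-2, and mode-3 *fibers* are the univariate functions $f(\cdot,y,z)$, $f(x,\cdot,z)$, and $f(x,y,\cdot)$. The next two definitions are from [1].

**Definition 1.** The tensor *sampled* from $f$ at $\mathbf x\in X^{n_1}$, $\mathbf y\in Y^{n_2}$, $\mathbf z\in Z^{n_3}$ has entries $\mathcal T_{(i,j,k)}=f(x_i,y_j,z_k)$. The set of all such tensors, of all finite sizes, is denoted by $S[f]$.

**Definition 2.** The *F-rank* of $f$ is

$$
\text{F-rank}[f]:=(r_1,r_2,r_3),\qquad r_m=\sup_{\mathcal T\in S[f]}\operatorname{rank}\mathbf T^{(m)}.
$$

The following statement is [1, Theorem 2], with one additional sentence at the end of part (i).

**Theorem 1** (see the proof in Sec. 5).

**(i)** *Let $f:X\times Y\times Z\to\mathbb R$ be bounded, with finite F-rank $(r_1,r_2,r_3)$. Then there are a tensor $\mathcal C\in\mathbb R^{r_1\times r_2\times r_3}$ and bounded functions $f_x:X\to\mathbb R^{r_1}$, $f_y:Y\to\mathbb R^{r_2}$, $f_z:Z\to\mathbb R^{r_3}$ such that, on all of $X\times Y\times Z$,*

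$$
f(x,y,z)=\mathcal C\times_1f_x(x)\times_2f_y(y)\times_3f_z(z). \tag{1}
$$

*Moreover, one can arrange that $\mathcal C\in S[f]$ (if $f\not\equiv0$) and that each component of each factor is a finite linear combination of fibers of $f$ in the corresponding mode.*

**(ii)** *Conversely, take any $\mathcal C\in\mathbb R^{r_1\times r_2\times r_3}$ and any bounded functions $g_x:X\to\mathbb R^{r_1}$, $g_y:Y\to\mathbb R^{r_2}$, $g_z:Z\to\mathbb R^{r_3}$. Then*

$$
g(x,y,z):=\mathcal C\times_1g_x(x)\times_2g_y(y)\times_3g_z(z)
$$

*has F-rank at most $(r_1,r_2,r_3)$ componentwise.*

**Remark 1.** For finite $X,Y,Z$, Theorem 1 is the discrete Tucker factorization theorem. Here that theorem is a special case of the result and is not an ingredient of the proof.

### 2.3 Smoothness of the Factor Functions

In [1] the factors are parameterized by continuous neural networks, so it is useful to know when continuous factors exist.

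**Corollary 1.** *In Theorem 1 (i), if every fiber of $f$ is continuous, then the three factors can be chosen continuous. If every fiber is Lipschitz, then they can be chosen Lipschitz.*

*Proof.* Both properties are preserved by finite linear combinations. ∎

### 2.4 Advantages over Existing Proofs

We compare our proof with the original and with the shortest alternative that we can assemble from the literature.

The alternative combines the skeleton identity with the substitution of [12]. One extracts a nonsingular $r_1\times r_1$ submatrix $\mathbf M$ from a sampled unfolding. For each $(x,y,z)$, one borders $\mathbf M$ with the row belonging to $x$ and the column belonging to $(y,z)$. One then shows that the Schur complement vanishes and reads the separation of variables from the resulting formula in $\mathbf M^{-1}$.

| Step | Proof in [1] | Skeleton route | Sec. 5 |
|---|---|---|---|
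| Initial choice | One grid attaining all three ranks, then a column basis | Rows and columns with nonsingular intersection | Independent rows |
| Linear relation | Two grid enlargements for each $(x,y,z)$ | A bordered-matrix identity for each $(x,y,z)$ | One normal vector for each $x$ |
| Compatibility of coefficients | Uniqueness argument | Formula in $\mathbf M^{-1}$ | Nothing to check |
| Combining modes | F-rank invariance of intermediate functions | Substitution | Substitution |

Most of the original proof is eliminated. The skeleton route is already short, so the saving over it is smaller. We remove its two auxiliary results, namely the existence of a nonsingular submatrix of order $r_1$ and the skeleton identity.

## 3 Discussions

### 3.1 Influences of the Order and the Domains

The proof never uses that the coordinates are real numbers, so $X,Y,Z$ may be arbitrary nonempty sets. It also applies to functions of $N$ variables. In Part 1 of Sec. 5.1, replace $(y,z)$ by the other $N-1$ variables, and in Part 2 substitute $N$ times.

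### 3.2 Influences of Boundedness

Boundedness is used only in the last sentence of Part 1, where it suffices that each fiber is bounded. Without any boundedness assumption, Theorem 1 remains true with the word "bounded" deleted throughout.

## 4 Conclusions

The low-rank tensor function factorization follows from one hyperplane argument per mode, followed by substitution. Treating all columns together makes each identity global from the start. Since all three identities concern the original function, no intermediate ranks need to be computed.

## 5 Proof of Theorem 1

### 5.1 Proof of Theorem 1 (i)

If $f\equiv0$, then all $r_m=0$ and (1) holds with an empty sum. Otherwise all $r_m\ge1$, and we proceed in two parts.

#### Part 1. One Hyperplane

A finite supremum of integers is attained, so some sampled mode-1 unfolding has $r_1$ independent rows. Let $a_1,\dots,a_{r_1}\in X$ be their coordinates, and put

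$$
\mathbf p(y,z):=\big(f(a_1,y,z),\dots,f(a_{r_1},y,z)\big).
$$

These rows form a matrix of rank $r_1$ whose columns are values of $\mathbf p$. Hence

$$
\operatorname{span}\{\mathbf p(y,z):y\in Y,\ z\in Z\}=\mathbb R^{r_1}. \tag{2}
$$

Fix $x\in X$. As $(y,z)$ ranges over $Y\times Z$, the vectors $\big(\mathbf p(y,z),f(x,y,z)\big)$ do not span $\mathbb R^{r_1+1}$. Indeed, any $r_1+1$ of them, taken at pairs $(y_l,z_l)$, are columns of the mode-1 unfolding sampled at $(a_1,\dots,a_{r_1},x)$, $(y_l)_l$, $(z_l)_l$, which has rank at most $r_1$.

They therefore have a common normal vector $(\mathbf n,t)\neq0$. By (2), $t=0$ would force $\mathbf n=0$, so $t\ne0$. Define $f_x(x)=(u_1(x),\dots,u_{r_1}(x)):=-\mathbf n/t$. Orthogonality says that

$$
f(x,y,z)=\langle f_x(x),\mathbf p(y,z)\rangle=\sum_{i=1}^{r_1}u_i(x)\,f(a_i,y,z)\quad\text{for all }x,y,z. \tag{3}
$$

By (2), the $i$-th unit vector is a finite linear combination of vectors $\mathbf p(y,z)$. Taking inner products with $f_x(\cdot)$ and using (3) shows that $u_i$ is the same combination of the fibers $f(\cdot,y,z)$. In particular, $f_x$ is bounded.

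#### Part 2. Substitution

Apply Part 1 to the second and third variables of the same function $f$. This gives points $b_j\in Y$ and $c_k\in Z$, and bounded functions $f_y=(v_1,\dots,v_{r_2})$ and $f_z=(w_1,\dots,w_{r_3})$ whose components are combinations of fibers, such that for all $x,y,z$,

$$
f(x,y,z)=\sum_{j=1}^{r_2}v_j(y)\,f(x,b_j,z),\qquad f(x,y,z)=\sum_{k=1}^{r_3}w_k(z)\,f(x,y,c_k).
$$

Insert the first identity, at $(a_i,y,z)$, into (3). Then insert the second, at $(a_i,b_j,z)$:

$$
f(x,y,z)=\sum_{i,j}u_i(x)v_j(y)\,f(a_i,b_j,z)=\sum_{i,j,k}u_i(x)v_j(y)w_k(z)\,f(a_i,b_j,c_k).
$$

This is (1) with the sampled core $\mathcal C_{(i,j,k)}:=f(a_i,b_j,c_k)$. ∎

### 5.2 Proof of Theorem 1 (ii)

By the definition of $g$, each fiber $g(\cdot,y,z)$ is a linear combination of the $r_1$ components of $g_x$. Evaluate these components at the first coordinate vector of any $\mathcal T\in S[g]$. The span of the resulting $r_1$ vectors contains every column of $\mathbf T^{(1)}$, so $\operatorname{rank}\mathbf T^{(1)}\le r_1$. The other two modes are symmetric. ∎
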